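# Minimax Huber-Weighted Factor Analysis under Skewed, Cross-Sectionally Dependent and Infinite-Variance Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurately a large mean factor model can be estimated without symmetry, ellipticity or finite variances. The factors are fixed in number and comparable in strength. Given the factors, the errors are centered and independent over time. Their cross-sectional dependence is limited only by a diversification condition with tail index $p\in(1,2]$. This condition is the Chamberlain–Rothschild bound when $p=2$, and it admits stable errors when $p<2$.

With $N$ series, $T$ dates and noise-to-signal ratio $\sigma$, a polynomial-time estimator that uses neither $p$ nor $\sigma$ recovers the loading space with risk at most a constant times
$$\min\{1,\ \sigma T^{-(1-1/p)}+\sigma^pN^{-(p-1)}\}.$$
A lower bound for the one-factor model shows that this rate is minimax. The second term is a limit on identification and persists with infinitely many dates. The classical growth condition $\sqrt T/N\to0$ therefore becomes $T^{1/p}/N\to0$. We also treat factor scores and common components at held-out dates, and the number of factors.

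## 1 Introduction

The approximate factor model of Chamberlain and Rothschild (1983) describes a large panel by a few common factors and by errors that diversification removes. Its statistical theory rests on principal component analysis (PCA). Under moment conditions of high order, Bai (2003) showed that PCA estimates the loadings at the rate $T^{-1/2}+N^{-1}$. When $\sqrt T/N\to0$, the loadings are estimated as well as if the factors were observed.

Financial data often violate such conditions, and each existing remedy keeps a substantial restriction. He et al. (2022) and Cen, Yan and Cho (2026) need no moments, but assume that factors and errors are jointly elliptical. Barigozzi, Cho and Maeng (2024) truncate the data and allow serial dependence. They need more than two moments, and four to approach the rate $T^{-1/2}$. Wang and Fan (2022) allow skewness in a matrix completion problem with independent errors of finite variance. Quantile factor models (Chen, Dolado and Gonzalo, 2021; Liu, 2026) concern a different object. Liu shows that even uncorrelated errors can hide a quantile factor.

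He, Li, Liu and Zhou (2023) asked for a robust treatment of the *mean* factor model that avoids ellipticity. They proposed Huber PCA, which weights dates by the size of their residuals, and an entrywise Huber estimator. For the global minimizer of the latter they proved the rate $\min(N,T)^{-1/2}$, assuming independent symmetric errors with finite variances. Their simulations include correlated errors and stable errors, which lie outside that theory. This leaves open what accuracy is possible once symmetry, cross-sectional independence and finite variance are all given up.

We answer this for errors that are centered and independent over time, and for a fixed number of comparably strong, nondegenerate factors. There are three contributions.

First, we bound the risk of a computable estimator, for every such error law, by two quantities. One is the error of a time average. The other is the expected Huber loss of the idiosyncratic return on a diversified portfolio.

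Second, we obtain the minimax rate stated in the abstract, under a diversification condition in the spirit of Fama (1965). The upper bound holds for every noise-to-signal ratio and has no logarithmic factors. The lower bound is proved for one factor. The term $T^{-(1-1/p)}$ is familiar from mean estimation and regression (Devroye et al., 2016; Sun, Zhou and Fan, 2020). To our knowledge, the term $N^{-(p-1)}$ is new for $p<2$. At $p=2$, Bai's rate is attained with two moments.

Third, we compare the estimators with oracles. Factor scores at a held-out date match the regression on the true loadings. If $T^{1/p}/N\to0$, a version of the loading estimator matches the regression on the true factors, on average over the series. This last result needs either uniformly integrable squared errors or cross-sectional independence.

The method applies Huber weights to leverages and factor scores, and never clips a residual. This is why skewness does no harm. Several ingredients are borrowed. The pilot weights resemble those of Maronna (1976) and the leverage reweighting of Cohen et al. (2015). Steinhardt, Charikar and Valiant (2018) obtained a related low-rank guarantee under contamination, with inflated rank. Lemma A.2 combines the averaging device of Maurey (1974) with the barrier method of Batson, Spielman and Srivastava (2012), which Charikar, Steinhardt and Valiant (2017) used to prune samples. Estimating factors by preset diversified weights is due to Fan and Liao (2022). Our regression step uses Mallows-type weights (Hampel et al., 1986) and a median of means (Nemirovsky and Yudin, 1983).

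Section 2 describes the estimator, Section 3 states the results, and Section 4 discusses their scope. Proofs are in the Appendix.

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_p$ for the $\ell_p$ norm and $\|\cdot\|_F$ for the Frobenius norm. The $j$-th largest eigenvalue of $A$ is $\lambda_j(A)$, and $A^+$ is its pseudoinverse. Huber's (1964) loss is $H(x)=x^2/2$ for $|x|\le1$ and $H(x)=|x|-1/2$ otherwise. Throughout, $\gamma=1-1/p$.

## 2 Methodology

We observe
$$Y_t=Lf_t+\epsilon_t\in\mathbb R^N,\qquad t=1,\dots,T,$$
where $L=(l_1,\dots,l_N)^\top$ has $r\ge1$ columns. The factors are treated as fixed. If they are random, all statements are conditional on them.

Discarding at most three dates, we take $T=4m$ and split the dates into consecutive blocks $B_0,\dots,B_3$ of length $m$. Without looking at the data, we choose a set $S$ of $n=\min(N,m)$ series and an integer $k$ with $r<k\le n$.

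### 2.1 Leverage-weighted principal components

Let $X_t=Y_{S,t}/\sqrt n$ be the rescaled subvector of $Y_t$ indexed by $S$. For weights $w\in(0,1]^{B_0}$, define
$$\Sigma(w)=\frac1m\sum_{t\in B_0}w_tX_tX_t^\top,\qquad 
\Phi(w)=\sum_{j=1}^k\log\{\rho+\lambda_j(\Sigma(w))\}+\frac{4k}{m}\sum_{t\in B_0}\log\frac1{w_t}.$$
Here $\rho>0$ is a small numerical floor, such as $1/T$. Let $\hat w$ be any point with $\Phi(\hat w)\le\inf\Phi+1/10$. Let $\hat U$ hold $r$ leading orthonormal eigenvectors of $\Sigma(\hat w)$.

At an exact minimizer with $\lambda_k>\lambda_{k+1}$, the first-order condition is $w_t=\min(1,4k/d_t^2)$. Here $d_t$ is the Mahalanobis length of $X_t$, relative to $\rho I+\Sigma(w)$, within the leading $k$ components. So this is PCA on a weighted covariance matrix, as in Huber PCA, but the weights respond to leverage.

The problem is convex in $\zeta_t=\log(1/w_t)$. The first term of $\Phi$ is the maximum of $\log\det V^\top(\rho I+\Sigma(w))V$ over orthonormal $n\times k$ matrices $V$. By the Cauchy–Binet formula, each determinant is a polynomial in the $e^{-\zeta_t}$ with nonnegative coefficients, and hence is log-convex.

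Subgradients have norm at most $5k$. A minimizer satisfies $\sum_t\zeta_t\le(m/4)\log(1+\lambda_1/\rho)$, where $\lambda_1$ is the top unweighted eigenvalue. Projected subgradient descent therefore finds $\hat w$ with $O(k^2m^2\log^2(1+\lambda_1/\rho))$ eigendecompositions.

### 2.2 Huber-weighted regression

The pilot gives preliminary scores $x_t=\hat U^\top X_t$ at every date. Let $\tau$ be the median of $\{\|x_t\|:t\in B_0\}$, and put $\psi(x)=x\min(1,\tau/\|x\|)$. On each remaining block we regress every series on $x_t$ by weighted least squares:
$$\hat l_i^{(b)}=\hat A_b^{+}\,\frac1m\sum_{t\in B_b}\psi(x_t)Y_{it},\qquad 
\hat A_b=\frac1m\sum_{t\in B_b}\psi(x_t)x_t^\top. \tag{2.1}$$
The weights matter because $x_t$ contains noise that depends on $\epsilon_{it}$. When $p<2$, the product of the two need not be integrable.

**Algorithm 1.**

1. Compute $\hat w$, $\hat U$ and $\tau$ from the block $B_0$.
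2. Compute (2.1) for $b=1,2,3$ and all $i\le N$.
3. Let $\hat l_i$ be the coordinatewise median of $\hat l_i^{(1)},\hat l_i^{(2)},\hat l_i^{(3)}$. Output $\hat L=(\hat l_1,\dots,\hat l_N)^\top$.
4. At a date $0$ not used above, output $\hat f_0=\hat L^+Y_0$ and $\hat c_0=\hat L\hat f_0$.

Any date can play the role of date $0$ by being left out. We write $P$ and $\hat P$ for the orthogonal projections onto the column spaces of $L$ and $\hat L$. The rotation appearing in our results is $R=\hat U^\top L_S/\sqrt n$.

## 3 Theoretical Properties

### 3.1 Technical assumptions

**Assumption 1.** For some $\kappa\in(0,1/2]$:

(i) the singular values of $L/\sqrt N$ and $L_S/\sqrt n$ lie in $[\kappa,1/\kappa]$;

(ii) for every unit vector $a\in\mathbb R^r$, at least three quarters of the dates in each block satisfy $|a^\top f_t|\ge\kappa$ and $\|f_t\|\le1/\kappa$.

**Assumption 2.** The vectors $\epsilon_1,\dots,\epsilon_T$ are independent and have mean zero.

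**Assumption 3.** For some $p\in(1,2]$ and $\sigma>0$,
$$\mathbb E H(u^\top\epsilon_t)\le\sigma^p\|u\|_p^p\qquad\text{for all }u\in\mathbb R^N\text{ and all }t.$$

The condition on $L_S$ adds nothing when $N\le m$. For larger $N$ and bounded loadings, a random $S$ satisfies it with probability tending to one, after halving $\kappa$. Part (ii) requires no moments. It holds with probability tending to one, for some $\kappa$, if the factors are stationary and ergodic and their law gives no mass to hyperplanes.

Assumption 1 puts the common component on the unit scale, so $\sigma$ is a noise-to-signal ratio. Weak factors of comparable strength correspond to large $\sigma$. Apart from the floor $\rho$, the estimator $\hat L$ is scale invariant.

At $p=2$, Assumption 3 says exactly that $\|\mathrm{Cov}(\epsilon_t)\|\le2\sigma^2$. For $p<2$ it is equivalent, up to constants depending on $p$, to
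$$\mathbb P(|u^\top\epsilon_t|>x\|u\|_p)\le(\sigma/x)^p\qquad\text{for all }u\text{ and all }x>0.$$
By Lemma A.1(d), it covers independent centered errors with tails of order $x^{-p}$, including $p$-stable errors of any skewness. It covers summable spatial moving averages of such errors. It also covers Chamberlain–Rothschild errors multiplied by an independent common volatility with such a tail.

From now on we assume $0<\rho\le\kappa^4/576$. The constants $C$ and $c$ depend only on $k$ and $\kappa$.

### 3.2 Convergence rates and their optimality

Let $\mathcal U$ consist of the portfolios $u$ with $\|u\|\le N^{-1/2}$, together with those supported on $S$ with $\|u\|\le n^{-1/2}$. Define
$$s=\max_i\frac1T\,\mathbb E\Big(\sum_t\epsilon_{it}^2\Big)^{1/2},\qquad 
h=\max_t\sup_{u\in\mathcal U}\mathbb E H(u^\top\epsilon_t).$$
By the Marcinkiewicz–Zygmund inequality, $s$ is of the same order as $\max_i\mathbb E|T^{-1}\sum_t\epsilon_{it}|$. The number $h$ measures the risk that diversification leaves behind.

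**Theorem 3.1.** *Under Assumptions 1 and 2,*
$$\mathbb E\|\hat P-P\|\le C(s+h).$$
*Moreover, there is an event $\Omega$ with $\mathbb P(\Omega^c)\le Ch$ on which the singular values of $R$ lie in $[\kappa/2,1/\kappa]$, and*
$$\mathbb E\big[1_\Omega\,N^{-1/2}\|\hat L-LR^{-1}\|_F\big]\le C(s+h).$$

Thus a law of large numbers in each direction of the panel suffices for consistency. For example, independent, centered, uniformly integrable errors have $s+h\to0$ as $N,T\to\infty$.

Let $\mathcal C(p,\sigma)$ be the class of models satisfying Assumptions 1–3, and put
$$\mathcal R=\min\big\{1,\ \sigma T^{-\gamma}+\sigma^pN^{-(p-1)}\big\}.$$

**Theorem 3.2.** *For all $p\in(1,2]$ and $\sigma>0$, Algorithm 1 satisfies*
$$\sup_{\mathcal C(p,\sigma)}\mathbb E\|\hat P-P\|\le C\mathcal R.$$
*Conversely, if $r=1$, $N\ge2$ and $T\ge4$, every estimator $\tilde P$ satisfies*
$$\sup_{\mathcal C(p,\sigma)}\mathbb E\|\tilde P-P\|\ge c\mathcal R.$$
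*The first term of $\mathcal R$ is unavoidable even for cross-sectionally independent errors. The second is unavoidable even for bounded errors and infinitely many dates.*

The exponent $p-1$ has a simple source. A diversified portfolio can suffer an idiosyncratic loss of order one with probability $\sigma^pN^{-(p-1)}$. On those dates the factor cannot be told from the noise.

Theorem 3.2 has two consequences for this class. Uniformly consistent estimation is possible exactly when $\sigma=o(\min(N,T)^\gamma)$. For fixed $\sigma$, the observed-factor rate $T^{-\gamma}$ is attainable exactly when $T^{1/p}=O(N)$.

### 3.3 Factor scores and asymptotic distributions

Let $Y_0=Lf_0+\epsilon_0$, where $\epsilon_0$ is centered, independent of the sample, and satisfies Assumption 3.

**Theorem 3.3.** *Suppose that Assumptions 1–3 hold.*

*(i) The common component satisfies*
$$\mathbb E\,N^{-1/2}\|\hat c_0-Lf_0\|\le C(1+\|f_0\|)\,\sigma(N^{-\gamma}+T^{-\gamma}).$$
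*For $r=1$ and $|f_0|\le2$, no estimator has worst-case risk below $c\min\{1,\sigma(N^{-\gamma}+T^{-\gamma})\}$.*

*(ii) If $\sigma(N^{-\gamma}+T^{-\gamma})\to0$, then $\hat L^+L=R+o_p(1)$ and*
$$\hat f_0-(\hat L^+L)f_0=R\,L^+\epsilon_0+o_p(\sigma N^{-\gamma}).$$

Here $L^+\epsilon_0$ is the error of the cross-sectional regression on the true loadings. Any normal or stable limit that it has at the scale $\sigma N^{-\gamma}$ is inherited, up to rotation. No condition on the ratio $N/T$ is needed.

For the loadings, let $\bar l_i$ be the average of the three estimates (2.1). Let $l_i^{\rm or}$ be the same average computed with $Rf_t$ in place of $x_t$.

**Theorem 3.4.** *Let Assumptions 1–3 hold with $p$ and $\sigma$ fixed, and let $N,T\to\infty$ with $T^{1/p}/N\to0$. Suppose that either*

*(a) $p=2$ and the variables $\epsilon_{it}^2$ are uniformly integrable, or*

*(b) the errors are independent across $i$.*

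*Then $N^{-1}\sum_i\|\bar l_i-l_i^{\rm or}\|=o_p(T^{-\gamma})$.*

With probability tending to one, $l_i^{\rm or}-R^{-\top}l_i=\sum_{t\notin B_0}a_t\epsilon_{it}$. The vectors $a_t$ are fixed given the pilot block and satisfy $\|a_t\|\le C/T$. For $p$-stable errors, this sum is conditionally $p$-stable.

In case (a), suppose also that the variances are bounded away from zero and that $T^{-1}\sum_t\|f_t\|$ is bounded. Lindeberg's theorem then makes the standardized sum asymptotically normal. Theorem 3.4 transfers these approximations to $\bar l_i$ for all but a vanishing fraction of the series.

### 3.4 The number of factors

The weights $\hat w$ use only the upper bound $k$, so they can also be used to find $r$. For a threshold $\vartheta>0$, put
$$\hat r=\#\{j\le k:\lambda_j(\Sigma(\hat w))>\vartheta\}.$$

**Theorem 3.5.** *Under Assumptions 1–3, if $\vartheta\to0$ and $(\sigma^2n^{-2\gamma}+\rho)/\vartheta\to0$, then $\mathbb P(\hat r=r)\to1$.*

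When $\sigma$ is bounded, the choices $\rho=1/T$ and $\vartheta=1/\log n$ work for every fixed $p$.

## 4 Conclusions and Discussions

In the mean factor model with serially independent errors, skewness and diversifiable cross-sectional dependence do not prevent accurate estimation, even when variances are infinite. The cost of not observing the factors is at most the Huber risk of a diversified portfolio. Over the classes $\mathcal C(p,\sigma)$, that cost cannot be avoided.

Some serial dependence can be handled by thinning. Suppose the errors have $\beta$-mixing coefficients $\beta(g)$ given the factors, and keep every $g$-th date. The retained errors are within total variation $T\beta(g)$ of an independent sequence (Yu, 1994). If the retained factors satisfy Assumption 1, the upper bound in Theorem 3.2 holds with $T/g$ in place of $T$ and the extra term $T\beta(g)$. Under geometric mixing this costs a logarithm, which we have not removed.

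Our optimality statements concern the whole class. Faster rates are possible in subclasses, such as elliptical errors or independent symmetric errors. We have not treated a growing number of factors or factors of very different strengths. The estimator splits the sample, and its finite-sample performance has not been studied here.

## Appendix

Put $\Lambda=L_S/\sqrt n$, $v_t=\epsilon_{S,t}/\sqrt n$ and $e_t=\hat U^\top v_t$. Then
$$X_t=\Lambda f_t+v_t,\qquad x_t=Rf_t+e_t.$$
We write $\mathbb E_0$ for expectation given the errors in $B_0$, and $\operatorname{avg}_b$ for the average over $t\in B_b$. We use the symmetrization inequality for independent integrable random vectors,
$$\mathbb E\Big\|\sum_t(Z_t-\mathbb EZ_t)\Big\|\le2\,\mathbb E\Big(\sum_t\|Z_t\|^2\Big)^{1/2}. \tag{A.1}$$

### A Proof of Theorem 3.1

**Step 1: the pilot.** Put $\nu=\kappa^2/(40\sqrt r)$ and $a=\nu/12$. For a unit vector $u$, the variable $u^\top v_t$ is the error of a portfolio in $\mathcal U$. Hence $\mathbb P(|u^\top v_t|>a)\le h/H(a)=2h/a^2$.

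Since $n\le m$, Lemma A.2 gives a set $G\subset B_0$ with $\|\sum_Gv_tv_t^\top\|\le m\nu^2$ and $\mathbb E|B_0\setminus G|\le Chm$. By Markov's inequality, the event $\Omega_0=\{|B_0\setminus G|\le m/(8k)\}$ has $\mathbb P(\Omega_0^c)\le Ch$. We work on $\Omega_0$.

Lemma A.3 gives $\|(I-\hat U\hat U^\top)\Lambda\|\le\kappa/2$. So the singular values of $R$ lie in $[\kappa/2,1/\kappa]$.

Next, $\sum_G\|e_t\|^2\le rm\nu^2$. Hence at most $m/16+m/100$ pilot dates have $\|e_t\|>\kappa^2/4$. By Assumption 1(ii), more than half of the pilot dates therefore have $\kappa^2/4\le\|x_t\|\le2/\kappa^2$. It follows that
$$\kappa^2/4\le\tau\le2/\kappa^2.$$

**Step 2: the design matrices.** For $t\notin B_0$, each coordinate of $e_t$ is the error of a portfolio in $\mathcal U$ that is fixed given the pilot. Convexity and Lemma A.1(a) give
$$\mathbb E_0H(\|e_t\|)\le r\sum_{j\le r}\mathbb E_0H(e_{tj})\le r^2h. \tag{A.2}$$
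Let $\Omega\subset\Omega_0$ be the event that each of $B_1,B_2,B_3$ has at most $m/4$ dates with $\|e_t\|>\kappa^2/4$. By (A.2) and Markov's inequality, $\mathbb P(\Omega^c)\le Ch$.

Fix a unit vector $y$ and apply Assumption 1(ii) in the direction $R^\top y$. On $\Omega$, at least half of the dates in $B_b$ have $|y^\top x_t|\ge\kappa^2/4$ and $\|x_t\|\le2/\kappa^2$. These dates have weight at least $\kappa^4/8$. Therefore $\lambda_r(\hat A_b)\ge\kappa^8/256$ on $\Omega$.

Put $l_i^*=R^{-\top}l_i$ and $L^*=LR^{-1}$. Since $Y_{it}=(x_t-e_t)^\top l_i^*+\epsilon_{it}$, on $\Omega$ we have
$$\hat l_i^{(b)}-l_i^*=\hat A_b^{-1}(\Delta_{bi}-\Gamma_bl_i^*), \tag{A.3}$$
where $\Delta_{bi}=\operatorname{avg}_b\psi(x_t)\epsilon_{it}$ and $\Gamma_b=\operatorname{avg}_b\psi(x_t)e_t^\top$.

**Step 3: the bias.** The map $\psi$ is the projection onto a ball of radius $\tau$, so
$$\|\psi(x_t)-\psi(Rf_t)\|\le C\min(1,\|e_t\|). \tag{A.4}$$
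The vector $\psi(Rf_t)$ is fixed given the pilot, and $\epsilon_t$ is centered. For $\|u\|\le N^{-1/2}$, Lemma A.1(b) and (A.2) therefore give
$$\Big\|\sum_iu_i\mathbb E_0\Delta_{bi}\Big\|\le C\operatorname{avg}_b\mathbb E_0\big[|u^\top\epsilon_t|\min(1,\|e_t\|)\big]\le Ch.$$
So the $N\times r$ matrix with rows $\mathbb E_0\Delta_{bi}^\top$ has spectral norm at most $C\sqrt N\,h$. The same argument with $e_t$ in place of $u^\top\epsilon_t$ applies to $\Gamma_b$. Thus
$$\Big(\frac1N\sum_i\|\mathbb E_0\Delta_{bi}\|^2\Big)^{1/2}\le Ch,\qquad\|\mathbb E_0\Gamma_b\|\le Ch. \tag{A.5}$$

**Step 4: the fluctuations.** Let $\xi_{bi}=\|\Delta_{bi}-\mathbb E_0\Delta_{bi}\|$. Since $\|\psi\|\le\tau$, inequality (A.1) gives $\mathbb E_0\xi_{bi}\le Cs$.

Let $W_i^\top$ be the row of $\hat U/\sqrt n$ belonging to series $i\in S$, and set $W_i=0$ for $i\notin S$. Then $\Gamma_b=\sum_i\Delta_{bi}W_i^\top$ and $\sum_i\|W_i\|\le\sqrt r$. Together with (A.5), this gives $\mathbb E_0\|\Gamma_b\|\le C(s+h)$.

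**Step 5: the median.** Let $M_i$ be the median of $\xi_{1i},\xi_{2i},\xi_{3i}$. Then
$$M_i^2\le\xi_{1i}\xi_{2i}+\xi_{1i}\xi_{3i}+\xi_{2i}\xi_{3i}.$$
The blocks are independent given the pilot, so $\mathbb E_0M_i^2\le Cs^2$.

Each coordinate of $\hat l_i-l_i^*$ is bounded in absolute value by the median of the three norms $\|\hat l_i^{(b)}-l_i^*\|$. By (A.3), on $\Omega$,
$$\|\hat l_i-l_i^*\|\le C\Big(M_i+\sum_b\|\mathbb E_0\Delta_{bi}\|+\|l_i\|\sum_b\|\Gamma_b\|\Big).$$
Take the root mean square over $i$, and then expectations. Steps 3 and 4 give the Frobenius bound.

Finally, the singular values of $L^*$ are at least $\kappa^2\sqrt N$. Hence $\|\hat P-P\|\le\|\hat L-L^*\|/(\kappa^2\sqrt N)$ on $\Omega$. Off $\Omega$ we use $\|\hat P-P\|\le1$. ∎

#### A.1 Complementary lemmas

**Lemma A.1.**

*(a) $H(x)\le|x|^p$ for $1\le p\le2$, and $H(\lambda x)\le\lambda^2H(x)$ for $\lambda\ge1$.*

*(b) $|x|\min(1,|x|)\le2H(x)$, and $|x|\min(1,|y|)\le2H(x)+2H(y)$.*

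*(c) If $\mathbb EH(\lambda Z_t)\le(\lambda a_t)^p$ for all $\lambda>0$, then $\mathbb E(\sum_tZ_t^2)^{1/2}\le\frac52(\sum_ta_t^p)^{1/p}$.*

*(d) For independent centered $Z_i$, $\mathbb EH(\sum_iZ_i)\le2\sum_i\mathbb EH(Z_i)$.*

*Proof.* Part (a) and the first half of (b) follow from the definition. For the second half of (b), replace both $|x|$ and $|y|$ by the larger of the two.

For (c), separate the terms with $|z_t|\le1$ from the others and use $\sqrt{2x}\le\frac12+x$. This gives
$$\Big(\sum_tz_t^2\Big)^{1/2}\le\frac12+2\sum_tH(z_t).$$
Apply this to $z_t=Z_t/(\sum_ta_t^p)^{1/p}$ and take expectations.

Part (d) is a form of the inequality of von Bahr and Esseen (1965). Since $|H'(x+y)-H'(x)|\le2\min(1,|y|)$, we have $H(x+y)\le H(x)+H'(x)y+2H(y)$. Add the variables one at a time and take expectations. ∎

**Lemma A.2.** *Let $v_1,\dots,v_m\in\mathbb R^n$ be independent, with $\mathbb P(|u^\top v_t|>a)\le\delta$ for all $t$ and all unit vectors $u$. There is a set $G$, determined by the $v_t$, such that $\mathbb E|G^c|\le2\delta m$ and*
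$$\Big\|\sum_{t\in G}v_tv_t^\top\Big\|\le72a^2(n+m).$$

*Proof.* Let $M\succeq0$ be fixed and nonzero, and let $g\sim N(0,M)$ be independent of the $v_t$. Fix $v$ with $v^\top Mv>36a^2\operatorname{tr}M$. Then $|g^\top v|>3a\sqrt{\operatorname{tr}M}$ with probability above $0.617$. Also $\|g\|>3\sqrt{\operatorname{tr}M}$ with probability at most $1/9$. So $|g^\top v|>a\|g\|$ with probability at least $1/2$. By Fubini's theorem,
$$\mathbb P(v_t^\top Mv_t>36a^2\operatorname{tr}M)\le2\delta. \tag{A.6}$$

Put $d=72a^2$, $b_t=d(n+t)$ and $A_0=0$. We build matrices $A_t$ satisfying
$$A_t\prec b_tI,\qquad\operatorname{tr}(b_tI-A_t)^{-1}\le1/d.$$
Both conditions hold at $t=0$. Given $A_{t-1}$, let
$$K=(b_tI-A_{t-1})^{-1},\qquad M=K+\frac{K^2}{d\operatorname{tr}K^2}.$$
If $v_t^\top Mv_t\le1$, put $t$ in $G$ and set $A_t=A_{t-1}+v_tv_t^\top$. Otherwise set $A_t=A_{t-1}$.

The matrix $M$ depends only on the past, and $\operatorname{tr}M\le2/d=1/(36a^2)$. By (A.6), date $t$ is rejected with probability at most $2\delta$.

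Rejection preserves both conditions. If $t$ is accepted, then $v_t^\top Kv_t<1$, so $A_t\prec b_tI$. The Sherman–Morrison formula gives
$$\operatorname{tr}(b_tI-A_t)^{-1}=\operatorname{tr}K+\frac{v_t^\top K^2v_t}{1-v_t^\top Kv_t}\le\operatorname{tr}K+d\operatorname{tr}K^2\le\operatorname{tr}(b_{t-1}I-A_{t-1})^{-1}.$$
The last step uses $1/x+d/x^2\le1/(x-d)$ for $x>d$. Finally, $\|A_m\|\le b_m$. ∎

**Lemma A.3.** *Let Assumption 1 hold. Suppose that $G\subset B_0$ satisfies $|B_0\setminus G|\le m/(8k)$ and $\|\sum_Gv_tv_t^\top\|\le m\nu^2$. Then*
$$\lambda_{r+1}(\Sigma(\hat w))\le6\nu^2+3\rho,\qquad\lambda_r(\Sigma(\hat w))\ge\tfrac13\big(\kappa^2/\sqrt3-\nu\big)_+^2,$$
*and $\|(I-\hat U\hat U^\top)\Lambda\|\le(10\nu+6\sqrt\rho)/\kappa$.*

*Proof.* Let $D=\{t:\hat w_t<1/3\}$. Tripling the weights on $D$ raises the first term of $\Phi$ by at most $k\log3$. It lowers the second term by $(4k|D|/m)\log3$. Near-optimality of $\hat w$ and $k\ge2$ give $|D|\le0.27m$.

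Now obtain $w'$ from $\hat w$ by dividing the weights outside $G$ by three. Write $\Sigma'=\Sigma(w')$, and let $\Sigma'_{\rm out}$ be the part of $\Sigma'$ contributed by dates outside $G$. Then $\Sigma(\hat w)=\Sigma'+2\Sigma'_{\rm out}$.

Suppose that $\lambda_{r+1}(\Sigma')\ge2\nu^2+\rho$. The span of the leading $r+1$ eigenvectors of $\Sigma'$ contains a unit vector $y$ with $\Lambda^\top y=0$. The dates in $G$ contribute at most $\nu^2$ to $y^\top\Sigma'y$. Hence
$$y^\top\Sigma'_{\rm out}y\ge y^\top\Sigma'y-\nu^2\ge\tfrac12\,y^\top(\rho I+\Sigma')y.$$

Restrict both quadratic forms to the span of the leading $k$ eigenvectors of $\Sigma'$. There $\rho I+\Sigma(\hat w)$ dominates $\rho I+\Sigma'$, and is at least twice as large in the direction $y$. Its determinant is therefore at least twice as large. This determinant is at most $\prod_{j\le k}\{\rho+\lambda_j(\Sigma(\hat w))\}$, so
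$$\Phi(\hat w)-\Phi(w')\ge\log2-\tfrac12\log3>\tfrac1{10}.$$
This contradicts the choice of $\hat w$. Thus $\lambda_{r+1}(\Sigma(\hat w))\le3\lambda_{r+1}(\Sigma')\le6\nu^2+3\rho$.

The set $G\setminus D$ omits at most $0.34m$ pilot dates. By Assumption 1(ii), for each unit vector $a$ it contains at least $m/3$ dates with $|a^\top f_t|\ge\kappa$. Apply the triangle inequality to $y^\top\Lambda f_t=y^\top X_t-y^\top v_t$ over $G\setminus D$. For every unit vector $y$ this gives
$$\kappa\|\Lambda^\top y\|/\sqrt3\le\{3y^\top\Sigma(\hat w)y\}^{1/2}+\nu.$$
Taking $y$ in the column space of $\Lambda$ gives the bound on $\lambda_r$. Taking $y$ orthogonal to $\hat U$ gives the last claim. ∎

### B Proof of Theorem 3.2

**Upper bound.** By Hölder's inequality, every $u\in\mathcal U$ has $\|u\|_p\le n^{-\gamma}$. Hence $h\le(\sigma n^{-\gamma})^p$. Lemma A.1(c) gives $s\le\frac52\sigma T^{-\gamma}$.

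If $n=N$, Theorem 3.1 gives the claim directly. If $n=T/4$, then $\min(1,h)\le2\sigma T^{-\gamma}$, and the claim follows again.

For the lower bound, we average over random members of the class. In both constructions the loadings and the absolute values of the factors lie in $[1/2,3/2]$, so Assumption 1 holds.

**The term $\sigma^pN^{-(p-1)}$.** Choose $a\in\{-1,0,1\}^N$ orthogonal to the vector of ones $\mathbf 1$, with $\|a\|^2\ge N/2$. Put
$$\pi=\min\{1/4,\ \sigma^pN^{-(p-1)}/11\}.$$
Let the $\alpha_t$ be independent uniform signs. Independently, let the $\beta_t$ be i.i.d., equal to $0$ with probability $1-\pi$ and to a uniform sign otherwise. Set
$$Y_t=\alpha_t\mathbf 1+\beta_ta.$$
We give two descriptions of these data, using $H(x)\le|x|^p$ and $\|u\|_1^p\le N^{p-1}\|u\|_p^p$.

In the first, $L=\mathbf 1$, $f_t=\alpha_t$ and $\epsilon_t=\beta_ta$. Given the factors, the errors are independent and centered. Also $\mathbb E|u^\top\epsilon_t|^p\le\pi\|u\|_1^p\le\sigma^p\|u\|_p^p$.

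In the second, let $f'_t=\alpha_t$ if $\beta_t=0$, and $f'_t=\beta_t$ otherwise. Given $f'_t$, the event $\beta_t\ne0$ has probability $\pi$, and on it $\alpha_t$ is still a uniform sign. Therefore
$$\mathbb E(Y_t\mid f'_t)=L'f'_t,\qquad L'=(1-\pi)\mathbf 1+\pi a.$$
The errors $\epsilon'_t=Y_t-L'f'_t$ are independent and centered given the factors. Their entries are at most $2\pi$ in absolute value when $\beta_t=0$, and at most $3$ otherwise. Hence
$$\mathbb E(|u^\top\epsilon'_t|^p\mid f'_t)\le11\pi\|u\|_1^p\le\sigma^p\|u\|_p^p.$$

Both descriptions are mixtures of members of $\mathcal C(p,\sigma)$, and they give the same data for every $T$. Their projections satisfy $\|P-P'\|=\pi\|a\|/\|L'\|\ge\pi/\sqrt2$. By the triangle inequality, every estimator has risk at least $\pi/(2\sqrt2)$ under one of them.

**The term $\sigma T^{-\gamma}$.** Put $\theta=\min\{1/2,\sigma T^{-\gamma}/4\}$ and $f_t=1$. For $i\le\lceil N/2\rceil$, let $Y_{it}=l_i=1$. For the other series, let
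$$Y_{it}=1+\omega_i\theta TD_{it},\qquad l_i=1+\omega_i\theta.$$
Here the $\omega_i$ are independent uniform signs, and the $D_{it}$ are independent Bernoulli$(1/T)$ variables.

Given $\omega$, the errors are independent and centered, with $\mathbb E|\epsilon_{it}|^p\le2\theta^pT^{p-1}$. Lemma A.1(d) then gives Assumption 3.

Let $J$ be the set of perturbed series with $D_{it}=0$ for all $t$. Then $\mathbb E|J|\ge N/12$. Reversing the signs $\omega_i$ on $J$ changes neither the data nor the law of $(\omega,D)$. It changes $L$ to a vector $L'$ with $\|L-L'\|=2\theta\sqrt{|J|}$.

For any scalar $\lambda$, the unperturbed series give $\|L'-\lambda L\|\ge|1-\lambda|\sqrt{N/2}$. Since $\|L\|\le\frac32\sqrt N$, it follows that $\|L'-L\|\le4\|L'-\lambda L\|$. Thus $\|P-P'\|\ge\frac13\theta\sqrt{|J|/N}$, and
$$2\,\mathbb E\|\tilde P-P\|\ge\mathbb E\|P-P'\|\ge\theta/36.$$
The larger of the two lower bounds is at least $c\mathcal R$. ∎

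### C Proofs of Theorems 3.3 and 3.4

**Proof of Theorem 3.3.** Let $M$ be a fixed matrix with at most $r$ rows. Applying Lemma A.1(c) to each row gives
$$\mathbb E\|M\epsilon_0\|\le C\sigma N^{1/2-\gamma}\|M\|. \tag{C.1}$$

For (i), write $\hat c_0-Lf_0=(\hat P-P)Lf_0+\hat P\epsilon_0$. Bound the first term by Theorem 3.2, noting that $\mathcal R\le\sigma(N^{-\gamma}+T^{-\gamma})$. Bound the second by (C.1), conditionally on the sample.

For the lower bound, the last construction of Appendix B, with $f_0=1$ and $\epsilon_0=0$, gives $c\min(1,\sigma T^{-\gamma})$.

For the other term, take $L=\mathbf 1$ and a noiseless sample. Put $\theta'=\min\{1/2,\sigma N^{-\gamma}/4\}$, and let
$$f_0=1+\omega\theta',\qquad Y_{i0}=1+\omega\theta'ND_i,$$
where $\omega$ is a uniform sign and the $D_i$ are independent Bernoulli$(1/N)$ variables. Assumption 3 holds as before. With probability at least $1/4$ all $D_i$ vanish, and the data then carry no information on $\omega$. So the risk is at least $\theta'/4$.

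For (ii), Theorem 3.1 gives $N^{-1/2}\|\hat L-L^*\|=o_p(1)$. The singular values of $L^*/\sqrt N$ are bounded above and below on $\Omega$, and $(L^*)^+=RL^+$. Hence $\|\hat L^+-RL^+\|=o_p(N^{-1/2})$, which proves the first claim. For the second, note that $\hat f_0-\hat L^+Lf_0=\hat L^+\epsilon_0$, and apply (C.1) conditionally with $M=\hat L^+-RL^+$. ∎

**Proof of Theorem 3.4.** The growth condition gives $h\le\sigma^pn^{-(p-1)}=o(T^{-\gamma})$. In particular $\mathbb P(\Omega)\to1$. Put
$$z_t=\psi(Rf_t),\qquad A_b=\operatorname{avg}_bz_t(Rf_t)^\top,\qquad\Delta^0_{bi}=\operatorname{avg}_bz_t\epsilon_{it}.$$
Step 2 of Appendix A, applied with $e_t=0$, gives $\lambda_r(A_b)\ge c$. By (A.3), on $\Omega$ the difference between the feasible and oracle estimates on block $b$ is
$$\hat A_b^{-1}(\Delta_{bi}-\Delta^0_{bi})-\hat A_b^{-1}\Gamma_bl_i^*+(\hat A_b^{-1}-A_b^{-1})\Delta^0_{bi}.$$
We show that the norm of each term has average $o_p(T^{-\gamma})$ over $i$.

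*Third term.* The map $x\mapsto\psi(x)x^\top$ is $3\tau$-Lipschitz, and $\mathbb E_0\|e_t\|\le C\sigma n^{-\gamma}$ by Lemma A.1(c). Hence $\hat A_b-A_b=o_p(1)$. By (A.1), $\mathbb E_0\|\Delta^0_{bi}\|\le C\sigma T^{-\gamma}$.

*Second term.* Write
$$\Gamma_b=\operatorname{avg}_bz_te_t^\top+\operatorname{avg}_b\{\psi(x_t)-z_t\}e_t^\top.$$
By (A.1) and Lemma A.1(c), the first part has expected norm at most $C\sigma n^{-\gamma}T^{-\gamma}$. By (A.2), (A.4) and Lemma A.1(b), the second has expected norm at most $Ch$.

*First term.* Its conditional mean is controlled by (A.5). Put $g_t=\min(1,\|e_t\|)$. By (A.1) and (A.4), it remains to show that
$$\frac1N\sum_i\mathbb E_0\Big(\sum_{t\in B_b}\epsilon_{it}^2g_t^2\Big)^{1/2}=o(T^{1/p}). \tag{C.2}$$

In case (a), for every $K>0$,
$$\mathbb E_0\,\epsilon_{it}^2g_t^2\le CK^2h+\mathbb E\,\epsilon_{it}^21\{|\epsilon_{it}|>K\}.$$
So the left side tends to zero uniformly, and Jensen's inequality gives (C.2).

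In case (b), let $g_t^{(i)}=\min(1,\|e_t-W_i\epsilon_{it}\|)$. Then
$$g_t\le g_t^{(i)}+\min(1,\|W_i\||\epsilon_{it}|).$$
Given the pilot, $g_t^{(i)}$ is independent of $\epsilon_{it}$ and has mean at most $C\sigma n^{-\gamma}$. Apply Lemma A.1(c) conditionally on the $g_t^{(i)}$. Their contribution to (C.2) is at most $C\sigma(T\sigma n^{-\gamma})^{1/p}=o(T^{1/p})$.

For the remaining part, bound the Euclidean norm by the sum of absolute values. Lemma A.1(b) shows that series $i$ contributes at most $2T\sigma^p\|W_i\|^{p-1}$. Since $\sum_i\|W_i\|\le\sqrt r$, concavity bounds the average over $i$ by $C\sigma^pTN^{-(p-1)}=o(T^{1/p})$. This proves (C.2). ∎

### D Proof of Theorem 3.5

Take $\nu=\sqrt\vartheta/4$ and $a=\nu/12$. For every unit vector $u$, Assumption 3 gives
$$\mathbb P(|u^\top v_t|>a)\le2\,\mathbb EH(u^\top v_t/a)\le2(\sigma n^{-\gamma}/a)^p\to0.$$
By Lemma A.2 and Markov's inequality, the hypotheses of Lemma A.3 hold with probability tending to one. On that event, for all large $N$ and $T$,
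$$\lambda_{r+1}(\Sigma(\hat w))\le\tfrac38\vartheta+3\rho<\vartheta<\tfrac13\big(\kappa^2/\sqrt3-\nu\big)^2\le\lambda_r(\Sigma(\hat w)).$$
Hence $\hat r=r$. ∎
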